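# Belief Propagation for the Minimum Spanning Tree Problem on Randomly Weighted Graphs of Minimum Degree Three

Claude

*Autonomous unpublished manuscript*

Belief propagation (BP) is a message-passing heuristic for optimization under local constraints. Bayati et al. (*J. Math. Phys.*, 2008) applied it to the minimum spanning tree (MST) problem by fixing a root and letting every node estimate its parent and its depth. We call their algorithm BP-MST. Cornelissen and Manthey (*Theoret. Comput. Sci.*, 2018) found a seven-node instance for which it does not converge, and they conjectured that this behavior is typical.

We prove a quantitative form of the conjecture. Take any connected graph with $n$ nodes and minimum degree at least three. Assign distinct rational weights to its edges in random order, and choose the root uniformly at random. For every depth bound of at least $n-1$, the probability that BP-MST converges to the correct parents and depths is $O\big(2^{-\sqrt{2\log_2 n}}\big)$.

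We also show that the exponent is asymptotically best possible. For all large $n$, we construct a graph of minimum degree three for which this probability is $2^{-(1+o(1))\sqrt{2\log_2 n}}$. In particular, no polynomial bound holds for all such graphs, although one does hold if the graph is also vertex-transitive or has bounded degrees.

## 1 Introduction

BP is exact on trees, but it is mostly used on graphs with cycles, where few guarantees are known. Classical optimization problems are a natural test of what it can do there. For instance, BP finds the maximum-weight matching of a bipartite graph whenever the optimum is unique [4]. For independent sets, it can fail even if the LP relaxation is tight [15].

The MST problem tests whether BP can handle a global constraint. Bayati et al. [2, 3] expressed connectivity by local constraints on parents and depths, and they proved that BP-MST finds the MST if it converges [3]. Biazzo et al. [6] obtained related optimality properties for prize-collecting Steiner trees. These results do not say how often convergence occurs.

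Cornelissen and Manthey [9] gave an instance for which BP-MST does not converge. Since their obstruction is small, they expected it to defeat the algorithm on most practical instances. To our knowledge, no bound on the probability of convergence has been published. Counting copies of a small obstruction cannot give a bound for all graphs, since a graph need not have any short cycles.

In this paper, we determine how far their negative result extends. Let $P(n)$ be the largest probability, over all connected $n$-node graphs of minimum degree at least three, that BP-MST converges to the correct solution. Here the weights are distinct rational numbers in random order, the root is uniformly random, and the depth bound is at least $n-1$. We show that

$$P(n)=2^{-(1+o(1))\sqrt{2\log_2 n}}.$$

The upper bound is Theorem 4.1, and the matching construction is Theorem 5.1. The assumptions on the degrees and on the root are both needed. By Lemma 3.1, BP-MST always converges on a cycle, and it converges with high probability on a wheel rooted at its center.

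The upper bound rests on a statement about graphs. If the edges of a graph of minimum degree at least three arrive in random order, then the component in which the first cycle appears has expected size $O\big(n2^{-\sqrt{2\log_2 n}}\big)$. For the complete graph, Flajolet et al. [11] showed that this expectation has order $\sqrt n$. For arbitrary graphs, Geelen [12] recently bounded the probability that the first cycle is a shortest one. We know of no earlier bound on the size of its component in this generality.

In Section 2 we describe BP-MST. Section 3 relates its convergence to the places where cycles appear. We prove the upper bound in Section 4 and give the construction in Section 5.

Throughout, input graphs $G=(V,E)$ are simple and connected, $n=|V|$, and $N(u)$ is the set of neighbors of $u$. We write $\log$ for $\log_2$ and put

$$s=\sqrt{2\log n},\qquad\text{so that}\qquad n=2^{s^2/2}.$$

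### 1.1 Minimum Spanning Tree Problem

The edge weights $w(e)$ are distinct, so the MST $T^*$ is unique. We denote by $L$ the number of nodes of degree one in $T^*$.

An edge is *open at time $t$* if its weight is at most $t$. The open edges form the spanning subgraph $G_t$. By Kruskal's algorithm, $G_t$ and $T^*\cap G_t$ have the same components.

Consider the least $t$ for which $G_t$ contains a cycle. The node set $K$ of the component that contains this cycle is the *first cyclic component*. A node $r$ is *good* if, for every $t$, every cycle of $G_t$ lies in the component of $r$.

### 1.2 Random Instances

Fix $G$ and any $|E|$ distinct rational numbers. In a *random instance* on $G$, these numbers are assigned to the edges by a uniformly random bijection, and the root $r$ is chosen independently and uniformly from $V$. The tree $T^*$, the set $K$, and the good nodes depend only on the order of the weights. When analyzing them, we therefore take the weights to be independent and uniform in $[0,1]$.

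We use four standard inequalities.

- Increasing events of independent random variables are positively correlated (Harris [13]).
- If edges are open independently, then an increasing event $A$ occurs on $j$ disjoint edge sets with probability at most $\Pr(A)^j$ (van den Berg and Kesten [5]).
- If $f$ is a function of independent variables and $f_i$ is its value after resampling the $i$-th one, then $\operatorname{Var} f\le\frac12\sum_i\mathbb E(f-f_i)^2$ (the Efron–Stein inequality [16]).
- If a function of a uniformly random permutation of $m$ objects changes by at most $\lambda$ under each transposition, then its variance is $O(\lambda^2m)$ (Maurey [14]).

## 2 Belief Propagation

### 2.1 Belief Propagation for the Minimum Spanning Tree Problem

Fix a root $r$ and a depth bound $D\ge n-1$. Cornelissen and Manthey use $D=n-1$. The root has a single state, with depth $0$ and cost $0$. A state of another node $u$ is a pair $x=(p,d)$ of a parent $p\in N(u)$ and a depth $d\in\{1,\dots,D\}$. Its cost is $c_u(x)=w(u,p)$.

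States $x$ and $y$ of adjacent nodes are *compatible*, written $x\sim y$, if the following holds: whenever one node is the parent of the other, its depth is smaller by exactly one. Rooting $T^*$ at $r$ gives the *correct* states $x_u^*=(p_u^*,d_u^*)$.

BP-MST starts with messages $m^0_{u\to v}=0$ and computes

$$h^k_{u\to v}(x)=c_u(x)+\sum_{z\in N(u)\setminus\{v\}}m^k_{z\to u}(x),\qquad m^{k+1}_{u\to v}(y)=\min_{x\sim y}h^k_{u\to v}(x),\tag{1}$$

where an empty minimum is $\infty$. The belief of $u$ is

$$b^k_u(x)=c_u(x)+\sum_{z\in N(u)}m^k_{z\to u}(x).$$

The estimate of $u$ is a minimizer of its belief, with ties broken arbitrarily. Accordingly, BP-MST *converges to the correct solution* if, for all large $k$ and all $u$, the state $x^*_u$ is the only minimizer of $b^k_u$. The messages need not converge.

### 2.2 Computation Tree

Let $U$ be the universal cover of $G$. This is the tree, labeled with nodes of $G$, in which the neighbors of each $u$-labeled node are labeled bijectively with $N(u)$. The copies of the edges of $T^*$ partition $U$ into disjoint copies of $T^*$.

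The *computation tree* $T^k(u)$ is the ball of radius $k$ around a $u$-labeled node, called the CT-root. An assignment gives each node a state of its label, and it is *valid* if adjacent states are compatible. The parent of a node at distance $k$ from the CT-root may lie outside $T^k(u)$. By induction on (1), $b^k_u(x)$ is the minimum cost of a valid assignment of $T^k(u)$ that has state $x$ at the CT-root.

For fixed points, statements like the next lemma go back to Weiss and Freeman [17]. Versions for converging estimates are used in [3, 9]. Since we do not assume that the messages converge, we include a proof. It is the only place where we need rational weights.

**Lemma 2.1.** *Suppose that the weights are rational and that BP-MST converges to the correct solution. Then the assignment $x^*$ of $U$ cannot be turned into a cheaper valid assignment by changing finitely many states.*

*Proof.* After scaling, the weights are integers. Then

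$$\Delta^k_{u\to v}=h^k_{u\to v}(x^*_u)-m^{k+1}_{u\to v}(x^*_v)$$

is a non-negative integer. Suppose that $k$ is large and $\Delta^k_{u\to v}>0$. The minimum defining $m^{k+1}_{u\to v}(x_v^*)$ is then attained at some $x\ne x_u^*$ with $x\sim x^*_v$. Since $m^k_{v\to u}(x)\le h^{k-1}_{v\to u}(x_v^*)$, we have

$$0<b^k_u(x)-b^k_u(x^*_u)\le-\Delta^k_{u\to v}+\Delta^{k-1}_{v\to u}.$$

Hence the largest of the numbers $\Delta^k_{u\to v}$ decreases strictly until it reaches $0$, and then it stays $0$.

Let $y$ be a valid assignment of $U$ that differs from $x^*$ only at distance less than $R$ from a $u$-labeled node $o$. Applying (1) $R$ times gives

$$b_u^k(y_o)\le\sum_{\operatorname{dist}(o,z)<R}c_z(y_z)+\sum_{\operatorname{dist}(o,z)=R}h^{k-R}_{z\to z'}(x^*_z),$$

where $z'$ is the neighbor of $z$ towards $o$. For large $k$, equality holds when $y=x^*$, because all $\Delta$'s involved vanish. Since $b^k_u(x_u^*)\le b^k_u(y_o)$, the assignment $y$ is not cheaper than $x^*$. □

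## 3 Convergence of BP-MST

In this section we give one condition for convergence and one for non-convergence. Both hold for every $D\ge n-1$.

### 3.1 Instances for Which BP-MST Converges

**Lemma 3.1.** *If the root $r$ is good, then BP-MST converges to the correct solution.*

*Proof.* Let $f$ be an edge outside $T^*$. It lies on a cycle of $G_{w(f)}$, so its ends belong to the component of $r$ in $G_{w(f)}$. Hence the paths in $T^*$ from both ends of $f$ to $r$ consist of edges lighter than $f$.

Consider $T^k(u)$ with $k\ge n-1$. We call its $r$-labeled nodes *sinks*, as well as the nodes of $U$ at distance $k+1$ from the CT-root. Let $Q$ be the multigraph obtained from $T^{k+1}(u)$ by identifying all sinks. Depths decrease along parent pointers. Thus the parent edges of a valid assignment of $T^k(u)$ form a spanning tree of $Q$, whose weight is the cost of the assignment.

Let $F$ be a minimum spanning tree of $Q$. From each end of a copy of an edge $f\notin T^*$, we can follow a copy of $T^*$ along lighter edges until we reach a sink. So $F$ contains no copy of $f$. Consequently, the path in $F$ from any node to the sink stays within one copy of $T^*$ and has at most $n-1\le D$ edges. Using these path lengths as depths turns $F$ into a valid assignment.

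It follows that every cheapest valid assignment gives a minimum spanning tree of $Q$, and so uses only copies of edges of $T^*$. The copy of $T^*$ through the CT-root lies inside $T^k(u)$ and contains exactly one sink, its $r$-labeled node. Therefore the CT-root has state $x_u^*$. □

### 3.2 Instances for Which BP-MST Does Not Converge

The next proof uses the exchange that Cornelissen and Manthey [9] applied to their instance. The leaves of $T^*$ provide the room needed for the new depths.

**Lemma 3.2.** *Suppose that the weights are rational, $G$ contains a cycle, $r\notin K$, and $2|K|<L$. Then BP-MST does not converge to the correct solution.*

*Proof.* Let $f=(a,b)$ be the edge that closes the first cycle. The set $K$ spans a subtree of $T^*$. Let $v$ be its node of least depth. The edge $e=(v,p_v^*)$ leaves $K$, so $w(e)>w(f)$.

A copy of $f$ in $U$ joins the $a$-labeled node of one copy of $T^*$ to the $b$-labeled node of a second copy. In the second copy we drop $e$, reverse the pointers on the path from $b$ to $v$, and let $b$ point along $f$. This lowers the cost by $w(e)-w(f)$.

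Only the depths in the subtree of $v$ in the second copy have to change. A node $z$ of this subtree gets depth

$$d_a^*+1+\operatorname{dist}_{T^*}(b,z)\le d_z^*+2|K|-1.$$

A path in $T^*$ contains at most two nodes of degree one, so $d_z^*\le n-L+1$. Hence all new depths are at most $n-1$, and the new assignment is valid. Lemma 2.1 completes the proof. □

## 4 Non-Convergence of BP-MST for Most Instances

**Theorem 4.1.** *Let $G$ have minimum degree at least three, and let $D\ge n-1$. For a random instance on $G$, we have $\mathbb E|K|=O(n2^{-s})$, and BP-MST converges to the correct solution with probability $O(2^{-s})$. The implied constants are absolute.*

The idea is as follows. While cycles are rare, large components can only form around a small set of nodes, which we call hubs. There are few short paths between hubs, because such paths would create cycles. The degree condition then forces most nodes to be far from all hubs.

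We assume that $n$ is large. Let $\alpha,\gamma\le\frac12$ be positive parameters with $\gamma\ge1/(\alpha n)$. We fix the time $t$ at which

$$\Pr(G_t\text{ is a forest})=\alpha.$$

Since $|E|\ge3n/2$, the graph $G_{3/4}$ has fewer than $n$ edges with probability $e^{-\Omega(n)}<\alpha$. Thus $t\le3/4$.

Let $\mu$ be the cyclomatic number of $G_t$, that is, the number of edges outside a maximal spanning forest. We bound it with the cycle-packing argument of Erdős and Pósa [10].

**Lemma 4.2.** $\mathbb E\mu=O(\alpha^{-1}\log n)$.

*Proof.* Every graph on at most $n$ nodes that is not a forest has a cycle whose edge deletion lowers the cyclomatic number by at most $2\log n+2$. To see this, repeatedly delete nodes of degree at most one. If some component is now a cycle, take it. Otherwise, suppress the nodes of degree two. The resulting multigraph has minimum degree at least three, so breadth-first search finds a cycle with at most $2\log n+2$ edges. Deleting the path represented by one such edge lowers the cyclomatic number by at most one.

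Hence $\mu\le(2\log n+2)\nu$, where $\nu$ is the maximum number of edge-disjoint cycles in $G_t$. The van den Berg–Kesten inequality gives $\Pr(\nu\ge j)\le(1-\alpha)^j$. So $\mathbb E\nu\le1/\alpha$. □

We now borrow two devices from percolation theory: a ghost field [1] and the counting of branch points [8]. We *mark* each node independently with probability $1/(\alpha n)$. Let $\theta_v$ be the probability that the component of $v$ in $G_t$ contains a marked node.

A component with at least $\alpha n$ nodes contains a mark with probability at least $1/2$. Unless $G_t$ is a forest, $K$ lies inside one of its components. Therefore

$$\mathbb E|K|\le2\alpha n+2\sum_{v\in V}\theta_v.\tag{2}$$

A node is a *branch point* if three open non-backtracking walks leave it through three different edges and end in marked nodes. It is a *hub* if it is a branch point with probability at least $\gamma^3$. Note that the set $H$ of hubs is not random.

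**Lemma 4.3.** *We have $|H|=O(\alpha^{-1}\gamma^{-3}\log n)$. Moreover, every node $v$ satisfies*

$$\theta_v\le O(\gamma\log(1/\gamma))+2t^{\operatorname{dist}(v,H)},$$

*where the last term is $0$ if $H$ is empty.*

*Proof.* Let $W$ be the union of three witnessing walks for every branch point. Branch points have degree at least three in $W$, and nodes of degree one in $W$ are marked. Since $\sum_{z\in W}(\deg_W z-2)\le2\mu$, the number of branch points is at most $2\mu$ plus the number of marks. Taking expectations gives $\gamma^3|H|\le2\mathbb E\mu+1/\alpha$, which proves the first claim.

For the second claim, we may assume that $v\notin H$. Consider all paths in $G$ that start at $v$ and contain no hub, except possibly as their last node. They form a rooted tree, in which the children of a path are its extensions by one edge.

For such a path $\pi$, let $A_\pi$ be the event that $\pi$ is an initial segment of an open path that ends in a marked node. This event is increasing and has probability at most $t^{|\pi|}$, where $|\pi|$ is the number of edges. For the trivial path its probability is $\theta_v$. We call $\pi$ *likely* if $\Pr(A_\pi)\ge\gamma$. Initial segments of likely paths are likely, and we may assume that the trivial path is likely.

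*Claim 1: If the last node $z$ of $\pi$ is not a hub, then the union of the events $A_{\pi'}$ over the unlikely children $\pi'$ of $\pi$ has probability less than $5\gamma$.*

Suppose not. We can greedily form two groups of unlikely children whose unions have probabilities in $[\gamma,2\gamma)$. The union for the remaining ones has probability at least $\gamma$. By Harris's inequality, all three unions occur with probability at least $\gamma^3$. When they do, $z$ is a branch point. This contradicts $z\notin H$.

*Claim 2: There are at most two maximal likely paths.*

Suppose that $\pi_1,\pi_2,\pi_3$ are three of them, numbered so that $\pi_1$ and $\pi_2$ have the longest common initial segment $\pi$. The last node $z$ of $\pi$ is not a hub. With probability at least $\gamma^3$, all three events $A_{\pi_i}$ occur. Let $\rho_i$ be the witnessing paths. Then $\rho_1$ and $\rho_2$ continue from $z$ through different edges.

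If $\rho_3$ starts with $\pi$, then it continues through a third edge. Otherwise, we walk from $z$ back along $\pi$ to the node where $\rho_3$ first departs from $\pi$, and then follow $\rho_3$. In both cases $z$ is a branch point, which again contradicts $z\notin H$.

By Claim 2 and $t\le3/4$, there are $O(\log(1/\gamma))$ likely paths. If $v$ is connected to a mark, then one of the following happens.

- The last node of a likely path is marked. This has probability at most $\gamma$ per path.
- $A_{\pi'}$ occurs for an unlikely child of a likely path. This has probability at most $5\gamma$ per likely path.
- $A_\pi$ occurs for a likely path that ends in a hub. Such a path is maximal, so this has probability at most $2t^{\operatorname{dist}(v,H)}$ in total.

Adding these probabilities proves the lemma. □

The exponent $s$ arises in the next lemma.

**Lemma 4.4.** *For $\alpha=2^{-s}$ and $\gamma=\alpha^2$, we have $\sum_v t^{\operatorname{dist}(v,H)}=O(\alpha n)$.*

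*Proof.* Lemmas 4.2 and 4.3 give $|H|+\mathbb E\mu\le\alpha^{-8}\le\alpha n$. The claim is clear if $H$ is empty or $t\le\alpha$. Otherwise, write $t=2^{-\beta}$ with $\beta<s$. Let $h$ be the largest integer with $(2h+1)\beta\le s^2/2-9s$. Then

$$h\ge\frac{s^2-18s}{4\beta}-\frac32\ge1.\tag{3}$$

Take a breadth-first search forest rooted at $H$. Let $c$ be the number of non-forest edges with both ends within distance $h$ of $H$. If we identify all hubs, the forest becomes a spanning tree, and each of these $c$ edges has a fundamental cycle of length at most $2h+1$.

Fundamental cycles are linearly independent, and the identification raises the cyclomatic number of $G_t$ by at most $|H|$. So at most $\mu+|H|$ of these cycles are open. Taking expectations yields $ct^{2h+1}\le\alpha^{-8}$. By the choice of $h$, we get $c\le\alpha n$.

Let $n_j$ be the number of nodes at distance between $1$ and $j$ from $H$. For $j<h$, summing the degrees of these nodes gives

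$$3n_j\le n_j+n_{j+1}+2c.$$

The three terms account for forest edges towards $H$, forest edges away from $H$, and non-forest edges. Thus $n_j\le n_{j+1}/2+\alpha n$, and so $n_j\le n\min\{1,2^{j-h}\}+2\alpha n$ for all $j\ge1$. Since $t\le3/4$, we obtain

$$\sum_v t^{\operatorname{dist}(v,H)}\le|H|+\sum_{j\ge1}n_jt^j\le7\alpha n+n\sum_{j\ge1}\min\{1,2^{j-h}\}\,t^j.$$

**Case 1: $t\le1/4$.** The last sum is at most $4\cdot2^{-h-\beta}$. By (3) and the inequality of arithmetic and geometric means,

$$h+\beta\ge\sqrt{s^2-18s}-\tfrac32\ge s-20.$$

So the sum is $O(\alpha)$.

**Case 2: $t>1/4$.** Now (3) gives $h=\Omega(s^2)$. The last sum is at most $\sum_j(5/4)^{j-h}(3/4)^j=O((4/5)^h)=O(\alpha)$. □

To apply Lemma 3.2, we also need $T^*$ to have many leaves.

**Lemma 4.5.** *There is an absolute constant $c_0>0$ such that $\Pr(L<c_0n)=O(1/n)$.*

*Proof.* Fix a node $v$. For $u\in N(v)$, let $Y_u$ be the event that $(u,v)$ is the lightest edge at $u$. It implies that $(u,v)\in T^*$, and it has probability $1/\deg u\le1/3$. Ignoring a possible edge $(u,u')$ makes two such events independent. Hence, for $u\ne u'$,

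$$\Pr(Y_u\cap Y_{u'})\le\frac1{(\deg u-1)(\deg u'-1)}\le\frac94\Pr(Y_u)\Pr(Y_{u'}).$$

Let $\lambda_v=\sum_{u\in N(v)}1/\deg u$, so that $\sum_v\lambda_v=n$. We split the terms of $\lambda_v$ into groups with sums in $[\frac1{20},\frac13]$ and a remainder with sum below $\frac1{20}$. Terms of size at least $\frac1{20}$ form their own groups, and smaller terms are grouped greedily. The number $g_v$ of groups is at least $3(\lambda_v-\frac1{20})$.

Let $I_j$ indicate that some event of the $j$-th group occurs. If the group has sum $\sigma$, then $\mathbb EI_j\ge\sigma-\frac98\sigma^2\ge\frac1{40}$. All $I_j$ are decreasing in the weights at $v$ and increasing in the other weights, so Harris's inequality applies to them. If $g_v\ge3$, then

$$\max\{\deg_{T^*}v-2,\,0\}\ge I_1I_2\sum_{j\ge3}I_j.$$

Since $L=2+\sum_v\max\{\deg_{T^*}v-2,0\}$, we get $\mathbb EL\ge40^{-3}\sum_v(g_v-2)\ge40^{-3}\cdot0.85n$.

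Resampling the weight of an edge $e$ changes $L$ by at most $4$, and only if $e$ belongs to the old or the new MST. The Efron–Stein inequality gives $\operatorname{Var}L\le16n$. Chebyshev's inequality completes the proof. □

*Proof of Theorem 4.1.* Take $\alpha=2^{-s}$ and $\gamma=\alpha^2$. Inequality (2) and Lemmas 4.3 and 4.4 give $\mathbb E|K|=O(\alpha n)$. By Lemma 3.2, Lemma 4.5, and Markov's inequality, the probability of convergence to the correct solution is at most

$$\Pr(r\in K)+\Pr(2|K|\ge c_0n)+\Pr(L<c_0n)=O(\mathbb E|K|/n).\tag{4}$$

This proves the theorem. □

For more homogeneous graphs, the same lemmas give polynomial bounds.

**Corollary 4.6.** *Under the assumptions of Theorem 4.1, the probability of convergence to the correct solution is*

- *$O(n^{-1/4}\log^{4/3}n)$ if $G$ is vertex-transitive, even for a fixed root, and*
- *$O(n^{-1/(20\log\Delta)})$ if $G$ has maximum degree $\Delta$.*

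*Proof.* In the first case, take $\alpha=n^{-1/4}$ and $\gamma=Cn^{-1/4}\log^{1/3}n$ for a large constant $C$. Then $|H|<n$, so $H$ is empty by symmetry. Symmetry also makes the choice of the root irrelevant.

In the second case, take $\alpha=n^{-1/20}$, $\gamma=\alpha^2$, and $j=\lfloor\log n/(2\log\Delta)\rfloor$. At most $|H|\Delta^j=O(n^{0.85}\log n)$ nodes have distance less than $j$ from $H$. All other nodes satisfy $t^{\operatorname{dist}(v,H)}\le(3/4)^j=O(n^{-1/(5\log\Delta)})$.

In both cases the claim follows from (2), Lemma 4.3, and (4). □

## 5 Graphs for Which the Bound Is Nearly Attained

**Theorem 5.1.** *For every $\varepsilon>0$ and all sufficiently large $n$, there is a connected simple graph with $n$ nodes and minimum degree three for which the root of a random instance is good with probability at least $2^{-(1+\varepsilon)s}$. For every $D\ge n-1$, BP-MST converges to the correct solution with at least this probability.*

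Lemma 4.4 suggests where to start. Take a hub with about $n2^{-s/2}$ neighbors, each of which is the top of a binary tree of height about $s/2$. By time $2^{-s/2}$, the hub has collected about $n2^{-s}$ nodes without creating a cycle.

The difficulty is that all *later* cycles must also appear in its component. For this we use a hierarchy of further hubs. Each level joins the previous one before it can form cycles of its own. The last level is large enough to reach every sizable component of the remaining graph. It then remains to exclude cycles in small components, and we do this first.

### 5.1 Cubic Graphs Without Small Cyclic Components

We use the pairing model [7]. Each of $N$ nodes has three half-edges, and a uniformly random pairing of the half-edges gives a cubic multigraph $C$. Its edges get independent uniform weights.

**Lemma 5.2.** *Let $N$ be even and large, and let $2\le k\le N^{1/40}$. With probability $\Omega(k^{-4})$, the multigraph $C$ is simple and, for every $t$, every component of $C_t$ that contains a cycle has at least $k$ nodes.*

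*Proof.* In order of increasing weight, the $M=3N/2$ edges are the consecutive pairs of a uniformly random permutation of the half-edges. After $i$ edges, we call a pair of unused half-edges *forbidden* if they lie at the same node, at adjacent nodes, or in the same tree component with fewer than $k$ nodes. It suffices that no forbidden pair is ever chosen.

Let $X_i$ be the number of forbidden pairs after $i$ edges. The next edge is forbidden with conditional probability

$$\eta_i=X_i\Big/\binom{2(M-i)}2.$$

We first bound $\mathbb E\eta_i$. Edge $i+1$ is a loop or parallel to another edge with probability at most $\frac2{3N-1}+\frac4{3N-3}\le\frac3N$.

Next consider the event that edge $i+1$ closes a cycle in a tree component with $j<k$ nodes. By Cayley's formula for prescribed degrees, $j$ given nodes can be joined into a tree by pairing half-edges in $3^j(2j)!/(j+2)!$ ways. This leaves $j+2$ half-edges. The expected number of such trees in $C$, each with one distinguished additional edge between its nodes, is

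$$\frac{\binom Nj\,\frac{3^j(2j)!}{(j+2)!}\,\binom{j+2}2}{\prod_{a=0}^{j-1}(3N-1-2a)}=\frac12\binom{2j}j\prod_{a=0}^{j-1}\frac{3N-3a}{3N-1-2a}\le\binom{2j}j.$$

Condition on one such structure and put $x=i/(M-1)$. With probability at most $x^{j-1}/M$, the additional edge comes at position $i+1$ and the tree edges come earlier. Given this, the remaining $j$ half-edges of the structure all come later with probability at most

$$\Big(\frac{M-1-i}{M-j}\Big)^j\le2(1-x)^j.$$

Therefore

$$\mathbb E\eta_i\le\frac3N+\frac2M\sum_{j<k}f_j\Big(\frac i{M-1}\Big),\qquad\text{where } f_j(x)=\binom{2j}jx^{j-1}(1-x)^j.$$

On $[0,1]$, the function $f_j$ is unimodal, is at most $4$, and has integral $1/j$. It follows that $\mathbb E\eta_i=O(k/N)$ and

$$\sum_{i=0}^{M-1}\mathbb E\eta_i\le\frac92+\sum_{j<k}\Big(\frac2j+\frac8M\Big)\le2\ln k+7.$$

A transposition changes at most two of the first $i$ edges, so it changes $X_i$ by $O(k^2)$. Maurey's inequality gives $\mathbb E|\eta_i-\mathbb E\eta_i|=O(k^2\sqrt N/(M-i)^2)$. We use this bound if $M-i>N^{3/4}$, and the bound $2\mathbb E\eta_i$ otherwise. This yields

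$$\sum_i\mathbb E|\eta_i-\mathbb E\eta_i|=O(k^2N^{-1/4}).$$

Let $a_i$ be the probability that none of the first $i$ edges is forbidden. Then $a_{i+1}\ge a_i(1-\mathbb E\eta_i)-\mathbb E|\eta_i-\mathbb E\eta_i|$. We conclude that

$$a_M\ge e^{-2(2\ln k+7)}-O(k^2N^{-1/4})=\Omega(k^{-4}).\qquad\square$$

### 5.2 The Construction

Fix an integer $J\ge1$ and let $\delta=(4/5)^J$. From now on, $n$ is large in terms of $J$, and implied constants may depend on $J$. For $0\le i\le J$, we put

$$y_i=(2/5)^i,\qquad t_i=2^{-s/2^{i+1}},\qquad\ell_i=\lceil0.9\,(4/5)^is\rceil.$$

Thus $t_0<\dots<t_J=o(1)$, and $t_i^{xs}=n^{-x/2^i}$ for all $x$. We also put

$$g=\lceil2\delta s\rceil,\qquad h=\lceil(\tfrac12+\delta)s\rceil,\qquad R=\lceil2^{J+2}s\rceil,\qquad k=2^{8g}.$$

Every factor $2^{O(s)}$, and in particular $k$, is $n^{o(1)}$. We build a random multigraph $G$ on $n$ nodes from the following parts.

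- **Hubs.** For $0\le i\le J$, there is a set $H_i$ of $\lceil n^{1-y_i}\rceil$ hubs of level $i$. So $H_0$ is a single node.
- **Main trees.** There are $\lfloor n/(2^{h+2}k^3)\rfloor$ complete binary trees of height $h$. The top of each is a *terminal* of level $0$.
- **Link trees.** For each $1\le i\le J$, there are $\lfloor n/(J2^{R+2}k^3)\rfloor$ complete binary trees of height $R$. In each, the top is a terminal of level $i-1$, and one node at depth $\ell_i$ is a terminal of level $i$.
- **Core.** The remaining $N=(1-o(1))n$ nodes carry a random cubic multigraph $C$. If necessary, we first move one node to $H_J$ to make $N$ even.
- **Ports.** Every leaf of every tree has two edges to the core, called ports. Their ends in the core are chosen uniformly without repetition. There are at most $n/k^3$ ports. The trees, ports, and core form a multigraph $B$ of maximum degree four.
- **Core terminals.** We select each core node independently with probability $4^{-g}/2$. A selected node is a terminal of level $J$ if no other selected node is within distance $g$ of it in $B$.
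- **Spokes.** Every terminal has one further edge, its spoke, to a hub of its own level. These hubs are chosen independently and uniformly.

We give all edges independent uniform weights and choose $r$ uniformly.

The parameters are chosen so that two distinct terminals of levels $i\le j$ at distance $d$ in $B$ always satisfy

$$t_i^{\,d}\le n^{-(y_i+y_j)/2-y_J/20}.\tag{5}$$

This follows from the table below, using $\delta\ge y_J$ and $(y_{j-1}+y_j)/2=1.75y_j$.

| Position of the terminals | Levels | $d$ is at least | $t_i^d$ is at most |
|---|---|---|---|
| Both in the same link tree | $j-1,\ j$ | $\ell_j$ | $n^{-1.8y_j}$ |
| One in a link tree, the other outside that tree | any | $2^{J+1}s$ | $n^{-2}$ |
| In two main trees | $0,\ 0$ | $2h$ | $n^{-1-2\delta}$ |
| In a main tree and in the core | $0,\ J$ | $h$ | $n^{-1/2-\delta}$ |
| Both in the core | $J,\ J$ | $g$ | $n^{-2y_J}$ |

### 5.3 Analysis of the Construction

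We first show that the trees do not spoil Lemma 5.2.

**Lemma 5.3.** *With probability $\Omega(k^{-4})$, the multigraph $B$ is simple and, for every $t$, every component of $B_t$ that contains a cycle has at least $k$ core nodes.*

*Proof.* Condition on a weighted core as in Lemma 5.2 and on the weights of all tree edges and ports. Only the ends of the ports remain random, and $B$ is simple.

Two core nodes are *close* if they lie in a common component of some $C_t$ with fewer than $k$ nodes. Components only grow, so each core node is close to fewer than $k$ others.

A *piece* at time $t$ is a component of the open part of a tree, together with the open ports attached to it. Two ports are *close* if at some time they lie in a common piece with fewer than $k$ ports. Again, each port is close to fewer than $k$ others.

Suppose that a component of $B_t$ has fewer than $k$ core nodes and contains a cycle. This cycle lies neither in the core nor in a tree. It therefore passes through distinct ports $e_1,\dots,e_{2m}$ in cyclic order, such that $e_{2a-1}$ and $e_{2a}$ are close and the core ends of $e_{2a}$ and $e_{2a+1}$ are close, for all $a$.

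At most $(n/k^2)^m$ sequences satisfy the first condition. Reveal the ends of the ports one at a time. Each is uniform among at least $n/2$ unused nodes, so a given sequence satisfies the second condition with probability at most $(2k/n)^m$. The total probability is at most $\sum_{m\ge1}(2/k)^m=o(1)$. □

We call a core terminal *early* if its spoke is open at time $t_J$.

**Lemma 5.4.** *With probability $1-n^{-\Omega(1)}$, all of the following hold.*

1. *For every $t$, every component of $B_t$ with at least $k$ core nodes contains an early terminal.*
2. *Every component of $B_{t_J}$ has fewer than $k$ nodes.*
3. *For $i\ge1$, every hub of level $i$ has degree at least three and is connected in $G_{t_i}$ to a hub of level $i-1$.*
4. *For $i\ge0$, no cycle of $G_{t_i}$ contains a hub while avoiding all hubs of level below $i$.*

*Proof.* (1) Condition on $B$ and its weights. A ball of radius $g$ in $B$ has at most $4^g$ nodes, and $t_J\ge2^{-g}$. So each core node is an early terminal with probability at least $4^{-g-1}t_J\ge2^{-3g-2}$.

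These events are independent for nodes at pairwise distance greater than $2g$. Any $k$ core nodes include at least $k/4^{2g}=2^{4g}$ such nodes. Thus they include no early terminal with probability at most $\exp(-2^{g-2})\le n^{-2}$. At most $2n$ node sets occur as components of the graphs $B_t$, so a union bound applies.

(2) The multigraph $B$ has at most $n16^{k-1}$ subtrees with $k$ nodes, since each is traced by a walk of length $2(k-1)$. The probability that one of them is open at time $t_J$ is at most $n(16t_J)^{k-1}\le1/n$.

(3) Fix a hub of level $i$. There are $n^{1-o(1)}$ link trees for the levels $i-1$ and $i$. Consider the event that such a tree has a spoke to this hub, and that both of its spokes and the path between its terminals are open at time $t_i$. These events are independent, and each has probability $t_i^{\ell_i+2}/|H_i|$. The expected number that occur is

$$n^{1-0.9y_i-(1-y_i)-o(1)}=n^{0.1y_i-o(1)}.$$

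By Chernoff's bound, at least three occur with probability $1-O(n^{-2})$. We take a union bound over the hubs.

(4) Condition on $B$ and the terminals, but not on the weights or the spokes. Let $W_{ab}$ be the sum of $t_{\min\{a,b\}}^{|\pi|}$ over all paths $\pi$ in $B$ from a terminal of level $a$ to a different terminal of level $b$.

Let $d_0=O(s)$ be the least integer that satisfies (5) for these two levels. All the paths have length at least $d_0$, and $B$ has at most $n4^d$ paths of length $d$. Hence

$$W_{ab}\le2n\,4^{d_0}\,t_{\min\{a,b\}}^{d_0}\le n^{-y_J/21}\sqrt{|H_a||H_b|}.$$

Consider a cycle through $m\ge1$ hubs, of levels $a_1,\dots,a_m\ge i$ in cyclic order. Hubs are pairwise non-adjacent, and each terminal has only one spoke. Removing the hubs therefore leaves $m$ disjoint paths in $B$, each of which joins two distinct terminals.

Two given terminals of level $a$ choose the same hub with probability $1/|H_a|$. Also, $t_i\le t_a$ for all levels $a$ involved. So the expected number of such cycles in $G_{t_i}$ is at most

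$$\sum_{m\ge1}\ \sum_{a_1,\dots,a_m}\ \prod_{q=1}^m\frac{W_{a_qa_{q+1}}}{|H_{a_q}|}\le\sum_{m\ge1}\big((J+1)n^{-y_J/21}\big)^m=n^{-\Omega(1)},$$

where $a_{m+1}=a_1$. □

*Proof of Theorem 5.1.* Consider the event that $r$ is the top of a main tree and that its spoke is open at time $t_0$. It has probability at least $2^{-h-3}k^{-3}2^{-s/2}$, and it is independent of the event in Lemma 5.3. Both hold with probability

$$\Omega\big(k^{-7}2^{-h-s/2}\big)=\Omega\big(2^{-(1+113\delta)s}\big).\tag{6}$$

This bound is $n^{-o(1)}$, so it remains valid if we also require the four properties of Lemma 5.4. We show that $r$ is then good.

By property 3 and induction, every hub of level $i$ lies in the component of $r$ from time $t_i$ on. Let $Z$ be a cycle of some $G_t$.

**Case 1: $Z$ contains a hub.** Let $i$ be the least level of a hub on $Z$. Property 4 gives $t>t_i$. So $Z$ lies in the component of $r$.

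**Case 2: $Z$ lies in $B$.** By Lemma 5.3, its component in $B_t$ has at least $k$ core nodes. Property 2 gives $t>t_J$. By property 1, the component has an open spoke to a hub of level $J$. So $Z$ again lies in the component of $r$.

On the same event, $G$ is simple and has minimum degree three. Every component of the core contains a cycle and is therefore connected to $r$. The trees and hubs are attached by ports and spokes, so $G$ is connected.

Given $G$, the weights are independent and uniform, and the root is uniform. By averaging, some fixed connected simple graph of minimum degree three has a good root with probability at least (6). Choosing $J$ with $113\delta<\varepsilon$ proves the first claim. The second follows from Lemma 3.1. □

## 6 Concluding Remarks

We have shown that on graphs of minimum degree at least three, with randomly ordered rational weights and a random root, the largest probability that BP-MST converges to the correct solution is $2^{-(1+o(1))\sqrt{2\log n}}$. In this setting, the failure observed by Cornelissen and Manthey is typical on every large graph, whatever its girth. Raising the depth bound beyond $n-1$ does not change this.

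We do not know whether the upper bound $O(2^{-s})$ is attained up to a constant factor. We also do not expect the exponents in Corollary 4.6 to be optimal. For the complete graph, (4) and the result of Flajolet et al. [11] already give $O(n^{-1/2})$. Finally, our analysis does not cover the reinforcement heuristic that is used in practice to force convergence [6].
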